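\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{Heavy Tails in Decentralized SGD via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized stochastic gradient descent (DE-SGD) can have a heavy-tailed
stationary distribution even when the data are light-tailed. For least squares,
the main theorem of G\"urb\"uzbalaban, Hu, \c{S}im\c{s}ekli, Yuan and Zhu (2022)
states that the tail is asymptotic, in every direction, to a positive multiple
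of $t^{-\alpha}$. Existing approaches to this statement rely on Kesten's theorem
for random matrix recursions, and through it on Markov renewal theory. In this
paper, we give a short and self-contained proof. We first use network averaging
to obtain a strong minimum principle. We then construct a homogeneous harmonic
function and an explicit barrier. This one barrier bounds the tail, shows that
the rescaled tail converges, and shows that its limit is positive. The tools are
Jensen's and Minkowski's inequalities, dominated convergence and the
Arzel\`a--Ascoli theorem. The proof also identifies the exact non-degeneracy
condition on the labels, which the original statement leaves implicit.
\end{abstract}

\section{Introduction}

With a constant stepsize, stochastic gradient descent (SGD) is a Markov chain,
and its long-run fluctuations are described by a stationary distribution. The
gradient noise grows with the iterate, so this distribution can have polynomial
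tails even though every moment of the data is finite \citep{gsz,hm}.
\citet{source} studied this effect for decentralized SGD (DE-SGD), in which the
nodes of a network combine local gradient steps with averaging over their
neighbors. Their main result \citep[Theorem~2]{source} concerns least squares.
It states that the iterates converge in law to a vector $x^{(\infty)}$ satisfying
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^{\alpha}\,\PP\big(u^Tx^{(\infty)}>t\big)=g_\alpha(u)
\qquad\text{for every unit vector }u,
\end{equation}
where $g_\alpha$ is positive and continuous.

Limits of the form \eqref{eq:tail} go back to \citet{kesten73}; see \citet{bdm}
for a survey. For the proof, \citet{source} refer to the centralized case in
\citet{gsz}, which invokes the version of Kesten's theorem due to \citet{am}.
The proof of that version is the shortest we know for general matrices with
entries of both signs. It combines a minorization condition, regeneration times,
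a spectral analysis of transfer operators, a change of measure, the Markov
renewal theorem and the implicit renewal theory of \citet{goldie}. Its
hypotheses also take work to check. \citet{dm} observed that the verification in
\citet{gsz} has a gap, because a symmetric random matrix has no density on the
space of all matrices. They treat centralized SGD through the theorem of
\citet{glp} instead. That theorem rests on a spectral gap and a renewal theorem,
and it requires a moment of the inverse of the iteration matrix.

We show that DE-SGD needs none of this machinery. The paper makes the following
contributions.
\begin{itemize}
\item We prove \citet[Theorem~2]{source} from first principles, for all
dimensions, connected networks, batch-sizes and node-dependent data
distributions (Theorem~\ref{thm:main}). We use no renewal theorem, not even the
scalar one, and no result on products of random matrices. There is no change of
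measure, and no invertibility, minorization, proximality or non-arithmeticity
condition to verify.
\item We reduce the upper bound on the tail, the existence of the limit and its
positivity to one comparison principle (Lemma~\ref{lem:comp}). The network
enters only through a minimum principle (Lemma~\ref{lem:min}).
\item We show that $g_\alpha$ is positive exactly when the recursion has no
deterministic fixed point. The original assumptions concern only the marginal
laws of the features and the labels. They therefore admit noiseless labels, for
which positivity is false. Label noise at a single node rules this out.
\end{itemize}

Several ingredients are borrowed. Our harmonic function is the eigenfunction
used by \citet{kesten73} and \citet{glp}, and we construct it by the resolvent
argument familiar from Perron--Frobenius theory. Treating a smoothed tail as an
approximate solution of the homogeneous equation is the idea of \citet{goldie};
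see \citet{gmx} for a recent use in the critical case. Applying a maximum
principle along a sequence that realizes a limit superior goes back to the proof
of the renewal theorem by \citet{efp}, and \citet{bbe} used rescaled limits for
affine recursions. Rescaling, the strong maximum principle and comparison are
also the standard tools for isolated singularities of elliptic equations
\citep{ass}. Test functions made of a harmonic function and a lower-order
correction appear, for instance, in \citet{dkw}. Finally, \citet{bd} give a short
proof of positivity in dimension one, which takes the Kesten--Goldie theorem as
an input. To our knowledge, what is new here is the use of a barrier in place of
renewal theory to prove \eqref{eq:tail}, together with the minimum principle for
DE-SGD.

\section{Decentralized Least Squares and Preliminaries}\label{sec:bg}

\textbf{The DE-SGD recursion.}
There are $N$ nodes, each holding a vector in $\R^d$. We set $n:=Nd$ and split
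$v\in\R^n$ into blocks $v_1,\dots,v_N\in\R^d$, with mean
$\bar v:=N^{-1}\sum_iv_i$. We write $\|\cdot\|$ for the Euclidean norm and its
operator norm, and $e_1,\dots,e_n$ for the standard basis. As in \citet{source},
the mixing matrix $W$ is symmetric and doubly stochastic, its diagonal is
positive and its graph is connected. Thus $1$ is a simple eigenvalue of $W$ and
the others lie in $(-1,1)$. With $\cW:=W\otimes I_d$ and $\one\in\R^N$ the vector
of ones, this gives
\begin{equation}\label{eq:consensus}
\overline{\cW v}=\bar v,\qquad \cW(\one\otimes x)=\one\otimes x,\qquad
\lim_{k\to\infty}\cW^kv=\one\otimes\bar v .
\end{equation}

At each step, node $i$ draws $b_i$ fresh samples
$(a_{i,j},y_{i,j})\in\R^d\times\R$. Distinct samples are independent, and the law
of a sample depends only on its node. For the loss $\frac12(a^Tx-y)^2$ and a
stepsize $\eta>0$, the iterates satisfy
\begin{equation}\label{eq:rec}
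x^{(k)}=M^{(k)}x^{(k-1)}+q^{(k)} .
\end{equation}
Here $x^{(0)}$ is independent of the data, and the $(M^{(k)},q^{(k)})$ are
i.i.d.\ copies of the pair $(M,q)$ given by
\[
M:=\cW-\operatorname{blkdiag}\Big(\frac{\eta}{b_i}\sum_{j=1}^{b_i}
a_{i,j}a_{i,j}^T\Big)_{i=1}^N,
\qquad
q_i:=\frac{\eta}{b_i}\sum_{j=1}^{b_i}a_{i,j}y_{i,j}.
\]
We keep the assumptions of \citet{source} on the data.
\begin{itemize}
\item[\textbf{(A1)}] Each feature vector $a_{i,j}$ has a continuous distribution
with support $\R^d$, and finite moments of every order.
\item[\textbf{(A2)}] Each label $y_{i,j}$ has a continuous density with support
$\R$, and finite moments of every order.
\end{itemize}
In particular, $\|M\|$ and $\|q\|$ have finite moments of every order. Let
$\Pi^{(k)}:=M^{(k)}\cdots M^{(1)}$, with $\Pi^{(0)}:=I_n$, and define
\[
h(s):=\lim_{k\to\infty}\big(\E\|\Pi^{(k)}\|^s\big)^{1/k},
\qquad
\rho:=\lim_{k\to\infty}k^{-1}\log\|\Pi^{(k)}\| .
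\]

\noindent\textbf{Harmonic functions.}
For a continuous function $\varphi:\R^n\to\R$ that is bounded or nonnegative, let
\[
T\varphi(v):=\E\varphi(Mv),\qquad\text{so that}\qquad
T^k\varphi(v)=\E\varphi(\Pi^{(k)}v).
\]
We call $\varphi$ \emph{harmonic} if $T\varphi=\varphi$, and
\emph{superharmonic} if $T\varphi\le\varphi$.

\section{Decentralized SGD and Power-Law Tails}\label{sec:main}

We now state the theorem to be proved.

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A2)}, and let $\alpha>0$ satisfy $h(\alpha)=1$.

(i) The recursion \eqref{eq:rec} has a unique stationary distribution. From any
initialization, $x^{(k)}$ converges in law to a vector $x^{(\infty)}$ with this
distribution.

(ii) The limit $g_\alpha(u)$ in \eqref{eq:tail} exists for every
$u\in\mathbb S^{n-1}$, and $g_\alpha$ is finite and continuous. It is positive
everywhere if
\begin{equation}\label{eq:nd}
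\PP(Mx+q=x)<1\qquad\text{for every }x\in\R^n .
\end{equation}
If \eqref{eq:nd} fails, then $x^{(\infty)}$ is deterministic and
$g_\alpha\equiv0$.

(iii) Condition \eqref{eq:nd} holds if, at some node $i$, the label $y_{i,1}$ is
not almost surely equal to a measurable function of $a_{i,1}$.
\end{theorem}

\noindent\textbf{Relation to the original statement.}
\citet[Theorem~2]{source} also assume that $\rho<0$ and that $\alpha$ is the only
positive solution of $h(\alpha)=1$. We need neither assumption. They do not state
\eqref{eq:nd}, nor do they specify how the labels depend on the features. By part
(iii), \eqref{eq:nd} is automatic when labels and features are independent. It is
also automatic in the noisy regression model of their experiments.

\medskip
\noindent\textbf{Why condition \eqref{eq:nd} is needed.}
Take $N=d=b_1=1$, $\eta=2/3$ and $y=a\sim\mathcal N(0,1)$. Then
\textbf{(A1)}--\textbf{(A2)} hold. The function $h(s)=\E|1-2a^2/3|^s$ is strictly
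convex with $h(0)=h(2)=1$, and $\rho<0$ by Jensen's inequality. However, $M+q=1$,
so $x^{(\infty)}=1$. Some non-degeneracy must therefore be read into the original
statement. By part (ii), Theorem~\ref{thm:main} gives the original conclusion in
every case in which that conclusion is true.

\section{Theoretical Analysis for the Tail Limit}\label{sec:analysis}

This section states the steps that lead to Theorem~\ref{thm:main}, whose
hypotheses are in force from now on. Complete proofs are in the Appendix.

\medskip
\noindent\textbf{4.1 A minimum principle and a harmonic function.}
The zero set of a nonnegative superharmonic function is invariant under the
linear part of the algorithm. Averaging moves a point of this set to consensus,
and from a nonzero consensus vector two steps can reach any vector. This gives
our first lemma.

\begin{lemma}\label{lem:min}
Let $\varphi:\R^n\to[0,\infty)$ be continuous and superharmonic. If $\varphi$
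vanishes at a nonzero point, then $\varphi\equiv0$.
\end{lemma}

The next lemma is the only place where the equation $h(\alpha)=1$ is used.

\begin{lemma}\label{lem:g}
There is a continuous harmonic function $g$ such that $g(v)>0$ for $v\neq0$ and
$g(\lambda v)=|\lambda|^\alpha g(v)$ for $\lambda\in\R$. For each $\beta>0$ with
$\beta\ne1$, there is $\kappa=\kappa(\beta)\in(0,1)$ such that
\begin{equation}\label{eq:jensen}
T(g^\beta)\le(1-\kappa)g^\beta\quad\text{if }\beta<1,
\qquad
T(g^\beta)\ge(1+\kappa)g^\beta\quad\text{if }\beta>1 .
\end{equation}
\end{lemma}

By homogeneity, $g(v)$ lies between two positive multiples of $\|v\|^\alpha$. The
first inequality in \eqref{eq:jensen} is therefore a contraction estimate, and it
yields the stationary distribution.

\begin{lemma}\label{lem:stat}
Almost surely $\Pi^{(k)}\to0$. Part (i) of Theorem~\ref{thm:main} holds, and
$\E\|x^{(\infty)}\|^s<\infty$ for $0<s<\alpha$.
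\end{lemma}

\noindent\textbf{4.2 A comparison principle.}
The second inequality in \eqref{eq:jensen} yields a barrier. Set
\[
\tilde g:=\min(g,1),\qquad p:=\frac{\alpha+2}{\alpha+1},
\qquad\text{so that}\quad 1<p<2\quad\text{and}\quad\alpha p<\alpha+1 .
\]
The next lemma says that a bound by $\pm\tilde g$ away from the origin extends to
the origin with a small loss, provided the function is nearly harmonic there.

\begin{lemma}\label{lem:comp}
For every $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following
property. Let $\sigma\in\{-1,1\}$, and let $\varphi$ be bounded and continuous
with $\varphi(0)=0$. If
\[
\varphi-T\varphi\le\delta g^p\ \text{ on }\{g<\delta\}
\qquad\text{and}\qquad
\varphi\le\sigma\tilde g\ \text{ on }\{g\ge\delta\},
\]
then $\varphi\le(\sigma+\varepsilon)\tilde g$ on $\R^n$.
\end{lemma}

\noindent\textbf{4.3 Existence and positivity of the limit.}
Write $X:=x^{(\infty)}$, and take it independent of $(M,q)$. For
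$\gamma\in(0,1]$, define a ramp function and a smoothed tail by
\[
\psi_\gamma(r):=\min\{1,(r-1)_+/\gamma\},\qquad
f_\gamma(v):=\E\psi_\gamma(v^TX).
\]
The tail of $X$ is encoded in the behavior of $f_\gamma$ near the origin, where
$f_\gamma$ turns out to be nearly harmonic. The minimum principle shows that
$f_\gamma/g$ is close to its limit superior on some wide annulus. The comparison
principle then keeps it close at all smaller scales.

\begin{proposition}\label{prop:limit}
The limit $L_\gamma:=\lim_{v\to0}f_\gamma(v)/g(v)$ exists and is finite.
\end{proposition}

For positivity, we minimize a two-sided smoothed tail over all centerings of
$v^TX$, as in L\'evy's concentration function. This absorbs the additive term $q$
and produces an exactly superharmonic function, to which the same two principles
apply.

\begin{proposition}\label{prop:pos}
If $X$ is not deterministic, then $L_1>0$.
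\end{proposition}

Letting $\gamma\to0$ gives \eqref{eq:tail}, with $g_\alpha$ a constant multiple
of $g$.

\section{Conclusion}

We proved the power-law tail of DE-SGD for least squares using a minimum
principle and one barrier, and we determined exactly when the limit is positive.
The argument uses the full support and the moments granted by
\textbf{(A1)}--\textbf{(A2)}. It does not replace the general theorems of
\citet{am} and \citet{glp}, which also apply to laws without these properties.

\begin{thebibliography}{99}

\bibitem[Alsmeyer and Mentemeier(2012)]{am}
G.~Alsmeyer and S.~Mentemeier.
Tail behaviour of stationary solutions of random difference equations: the case
of regular matrices.
\emph{J. Difference Equ. Appl.}, 18(8):1305--1332, 2012.

\bibitem[Armstrong et~al.(2011)]{ass}
S.~N. Armstrong, B.~Sirakov, and C.~K. Smart.
Fundamental solutions of homogeneous fully nonlinear elliptic equations.
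\emph{Comm. Pure Appl. Math.}, 64, 2011. arXiv:0910.4002.

\bibitem[Babillot et~al.(1997)]{bbe}
M.~Babillot, P.~Bougerol, and L.~\'Elie.
The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case.
\emph{Ann. Probab.}, 25(1):478--493, 1997.

\bibitem[Buraczewski and Damek(2017)]{bd}
D.~Buraczewski and E.~Damek.
A simple proof of heavy tail estimates for affine type Lipschitz recursions.
\emph{Stochastic Process. Appl.}, 127, 2017. arXiv:1604.06943.

\bibitem[Buraczewski et~al.(2016)]{bdm}
D.~Buraczewski, E.~Damek, and T.~Mikosch.
\emph{Stochastic Models with Power-Law Tails}. Springer, 2016.

\bibitem[Damek and Mentemeier(2024)]{dm}
E.~Damek and S.~Mentemeier.
Analysing heavy-tail properties of stochastic gradient descent by means of
stochastic recurrence equations. arXiv:2403.13868, 2024.

\bibitem[Denisov et~al.(2012)]{dkw}
D.~Denisov, D.~Korshunov, and V.~Wachtel.
Tail behaviour of stationary distribution for Markov chains with asymptotically
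zero drift. arXiv:1208.3066, 2012.

\bibitem[Erd\H{o}s et~al.(1949)]{efp}
P.~Erd\H{o}s, W.~Feller, and H.~Pollard.
A property of power series with positive coefficients.
\emph{Bull. Amer. Math. Soc.}, 55:201--204, 1949.

\bibitem[Goldie(1991)]{goldie}
C.~M. Goldie.
Implicit renewal theory and tails of solutions of random equations.
\emph{Ann. Appl. Probab.}, 1(1):126--166, 1991.

\bibitem[Grama et~al.(2026)]{gmx}
I.~Grama, S.~Mentemeier, and H.~Xiao.
On the tails of the invariant measure for multidimensional affine stochastic
recursions in the critical case. arXiv:2609.25944, 2026.

\bibitem[Guivarc'h and Le~Page(2016)]{glp}
Y.~Guivarc'h and \'E.~Le~Page.
Spectral gap properties for linear random walks and Pareto's asymptotics for
affine stochastic recursions.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 52, 2016. arXiv:1204.6004.

\bibitem[G\"urb\"uzbalaban et~al.(2021)]{gsz}
M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu.
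The heavy-tail phenomenon in SGD.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2006.04740.

\bibitem[G\"urb\"uzbalaban et~al.(2022)]{source}
M.~G\"urb\"uzbalaban, Y.~Hu, U.~\c{S}im\c{s}ekli, K.~Yuan, and L.~Zhu.
Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689, 2022.

\bibitem[Hodgkinson and Mahoney(2021)]{hm}
L.~Hodgkinson and M.~W. Mahoney.
Multiplicative noise and heavy tails in stochastic optimization.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Kesten(1973)]{kesten73}
H.~Kesten.
Random difference equations and renewal theory for products of random matrices.
\emph{Acta Math.}, 131:207--248, 1973.

\end{thebibliography}

\appendix

\section{Technical Proofs}

Throughout, $C$ denotes a finite constant that may change from line to line. It
depends only on the model and on the fixed parameters $s$ and $\gamma$.

\subsection{Proofs of Results in Section~\ref{sec:analysis}}

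\subsubsection{Proof of Lemma~\ref{lem:min}}

Let $Z$ be the closed set $\{\varphi=0\}$. If $v\in Z$, then $\varphi(Mv)=0$
almost surely. This quantity is a continuous function of the features, whose
joint law has full support, so it vanishes for every value of the features.
Taking $a_{i,1}=\sqrt{b_i/\eta}\,c_i$ and $a_{i,j}=0$ for $j>1$, we obtain
\begin{equation}\label{eq:move}
v\in Z\quad\Longrightarrow\quad \cW v-\big(c_ic_i^Tv_i\big)_{i=1}^N\in Z
\qquad\text{for all }c_1,\dots,c_N\in\R^d .
\end{equation}

Let $0\ne v\in Z$. We may assume $\bar v\ne0$. Indeed, if $\bar v=0$, pick $i$
with $v_i\ne0$ and apply \eqref{eq:move} with $c_i=v_i$ and the other $c_j$ zero.
The new vector has mean $-\|v_i\|^2v_i/N\ne0$. Now apply \eqref{eq:move}
repeatedly with all $c_i=0$. By \eqref{eq:consensus}, $Z$ contains
$\one\otimes\bar v$.

Next, if $\one\otimes x\in Z$, then $Z$ contains every $w$ such that
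$w_i^Tx<\|x\|^2$ for all $i$. To see this, take
$c_i=(x-w_i)/\sqrt{(x-w_i)^Tx}$ in \eqref{eq:move}. With $x=\bar v$, this shows
that $\one\otimes(-R\bar v)\in Z$ for all $R>0$. With $x=-R\bar v$, any given $w$
satisfies the condition once $R$ is large. Hence $Z=\R^n$.
\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:g}}

Independence gives $\E\|\Pi^{(mk)}\|^\alpha\le(\E\|\Pi^{(k)}\|^\alpha)^m$. Taking
$m$-th roots and letting $m\to\infty$, we get
$\E\|\Pi^{(k)}\|^\alpha\ge h(\alpha)^k=1$. For $0<r<1$, set
\[
G_r(v):=\sum_{k\ge0}r^k\,\E\|\Pi^{(k)}v\|^\alpha,\qquad
m_r:=\sup_{\|v\|=1}G_r(v),\qquad U_r:=G_r/m_r .
\]
Since $h(\alpha)=1$, the root test shows that $m_r<\infty$. Since
$\|A\|^\alpha\le n^\alpha\sum_l\|Ae_l\|^\alpha$ for any matrix $A$, we have
$m_r\ge n^{-\alpha-1}/(1-r)$, which tends to infinity as $r\uparrow1$. Splitting
off the term $k=0$ gives
\begin{equation}\label{eq:resolvent}
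U_r(v)=\|v\|^\alpha/m_r+r\,TU_r(v).
\end{equation}

Let $\theta:=\min(1,1/\alpha)$. The function $U_r^\theta$ is even and subadditive
(by Minkowski's inequality when $\alpha>1$), and $U_r(v)\le\|v\|^\alpha$.
Therefore $|U_r^\theta(v)-U_r^\theta(w)|\le\|v-w\|^{\alpha\theta}$. By the
Arzel\`a--Ascoli theorem, $U_r$ converges locally uniformly along some sequence
$r\uparrow1$. The limit $g$ is continuous and nonnegative, satisfies
$g(\lambda v)=|\lambda|^\alpha g(v)$, and has maximum $1$ on the unit sphere.
Dominated convergence in \eqref{eq:resolvent} gives $Tg=g$. By
Lemma~\ref{lem:min}, $g(v)>0$ for $v\ne0$.

If $v\ne0$, then $\|Mv\|$ is an unbounded random variable, because $a_{i,1}$ can
be near a large multiple of a nonzero block $v_i$ while the other features are
near zero. So $g(Mv)$ is not almost surely constant, and its mean is $g(v)$. By
the strict Jensen inequality, the ratio $T(g^\beta)(v)/g^\beta(v)$ is less than
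$1$ if $\beta<1$, and greater than $1$ if $\beta>1$. This ratio is invariant under
scaling and, by dominated convergence, continuous on the unit sphere. Compactness
gives \eqref{eq:jensen}.
\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:stat}}

Let $0<s<\alpha$. By \eqref{eq:jensen},
$\E\|\Pi^{(k)}e_l\|^s\le C\,T^k(g^{s/\alpha})(e_l)\le C(1-\kappa)^k$ for each $l$.
Hence $\E\|\Pi^{(k)}\|^s\le C(1-\kappa)^k$. This is summable, so $\Pi^{(k)}\to0$
almost surely. The terms of the series
\[
X:=\sum_{k\ge1}M^{(1)}\cdots M^{(k-1)}q^{(k)}
\]
likewise have geometrically decaying $s$-th moments. The series therefore
converges almost surely, and $\E\|X\|^s<\infty$.

We have $X=M^{(1)}X'+q^{(1)}$, where $X'$ is a copy of $X$ independent of
$(M^{(1)},q^{(1)})$. So the law of $X$ is stationary. Reversing the order of the
first $k$ steps shows that $x^{(k)}-\Pi^{(k)}x^{(0)}$ has the law of the $k$-th
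partial sum of the series. Thus $x^{(k)}\to X$ in law from any initialization,
which also proves uniqueness.
\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:comp}}

Since $1<p<2$, we have $0\le g-\tilde g\le g^2$ and $\tilde g^p\ge g^p-g^2$. Also
$T(g^2)\le C_0g^2$ for some $C_0$, because $\E\|M\|^{2\alpha}<\infty$. By
Lemma~\ref{lem:g}, with $\kappa=\kappa(p)$,
\[
|g-T\tilde g|\le C_0g^2,\qquad T(\tilde g^p)-g^p\ge\kappa g^p-C_0g^2 .
\]
Choose $\delta\in(0,1)$ with $\delta+3C_0\delta^{2-p}\le\varepsilon\kappa$, and
define the barrier
\[
B:=(\sigma+\varepsilon)\tilde g-\varepsilon\tilde g^p .
\]
On $\{g<\delta\}$ we have $\tilde g=g$, and so
\[
B-TB\ge\varepsilon\kappa g^p-3C_0g^2\ge\delta g^p\ge\varphi-T\varphi .
\]
On $\{g\ge\delta\}$ we have $B\ge\sigma\tilde g\ge\varphi$. In both regions,
$D:=(\varphi-B)_+$ therefore satisfies $D\le TD$. The function $D$ is bounded and
continuous, and $\Pi^{(k)}\to0$ almost surely, so
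\[
D(v)\le T^kD(v)=\E D(\Pi^{(k)}v)\longrightarrow D(0)=0 .
\]
Hence $\varphi\le B\le(\sigma+\varepsilon)\tilde g$.
\hfill$\Box$

\subsubsection{Proof of Proposition~\ref{prop:limit}}

Write $\psi=\psi_\gamma$ and $f=f_\gamma$. The function $f$ is continuous, takes
values in $[0,1]$ and vanishes at $0$. It is nondecreasing along every ray from
the origin.

\medskip
\noindent\textbf{Step 1: $f$ is nearly harmonic.}
Stationarity gives $f(v)=\E\psi(v^TMX+v^Tq)$, and the symmetry of $M$ gives
$Tf(v)=\E\psi(v^TMX)$. Put $Y:=\|M\|\|X\|+\|q\|$. The two integrands differ by at
most $\|v\|\|q\|/\gamma$, and both vanish unless $\|v\|Y>1$. Choose
$s\in(0,\alpha)$ with $1+s\ge\alpha p$. Then
\[
|f(v)-Tf(v)|\le\gamma^{-1}\|v\|^{1+s}\,\E\big[\|q\|Y^s\big].
\]
The expectation is finite by Lemma~\ref{lem:stat}, since $X$ is independent of
$(M,q)$. We use this bound for $\|v\|\le1$, and $|f-Tf|\le1$ elsewhere. This
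gives a constant $K$ such that
\begin{equation}\label{eq:defect}
|f-Tf|\le Kg^p\qquad\text{on }\R^n .
\end{equation}

\noindent\textbf{Step 2: the upper bound.}
Apply Lemma~\ref{lem:comp} with $\varepsilon=1/2$, $\sigma=1$ and
$\varphi=\delta f/(1+K)$. Its hypotheses hold by \eqref{eq:defect} and because
$\varphi\le\delta$. We get $f\le Cg$. Since
$\PP(\pm e_l^TX\ge2t)\le f(\pm e_l/t)$, it follows that
\begin{equation}\label{eq:upper}
\PP(\|X\|>t)\le Ct^{-\alpha}\qquad\text{for all }t>0 .
\end{equation}

\noindent\textbf{Step 3: convergence along one sequence of scales.}
Let $F_t(v):=t^\alpha f(v/t)$. By the homogeneity of $g$,
\begin{equation}\label{eq:scaled}
\frac{F_t(v)}{g(v)}=\frac{f(v/t)}{g(v/t)}\le C\quad(v\neq0),
\qquad
|F_t-TF_t|\le Kt^{-\alpha(p-1)}g^p .
\end{equation}
Let $\|v\|,\|w\|\le R$ and $A>0$. Both $\psi(v^TX/t)$ and $\psi(w^TX/t)$ vanish
unless $\|X\|>t/R$. Splitting according to whether $\|X\|>At$, and using
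\eqref{eq:upper}, we find
\begin{align*}
|F_t(v)-F_t(w)|
&\le t^\alpha\PP(\|X\|>At)+\gamma^{-1}A\|v-w\|\,t^\alpha\PP(\|X\|>t/R)\\
&\le CA^{-\alpha}+CAR^\alpha\|v-w\| .
\end{align*}
As $A$ is arbitrary, the family $(F_t)_{t>0}$ is equicontinuous on bounded sets.

Let $L:=\limsup_{v\to0}f(v)/g(v)$, which is finite by Step 2. Choose
$t_j\to\infty$ and unit vectors $u_j$ with $F_{t_j}(u_j)/g(u_j)\to L$. After
passing to a subsequence, $u_j\to u$ and $F_{t_j}\to F$ locally uniformly. Then
$F(u)=Lg(u)$. By \eqref{eq:scaled} we have $F\le Lg$ and, using dominated
convergence, $TF=F$. Lemma~\ref{lem:min}, applied to $Lg-F$, gives $F=Lg$.

\medskip
\noindent\textbf{Step 4: convergence at all scales.}
If $L=0$, we are done. Otherwise fix $\ell\in(0,L)$ and $\varepsilon\in(0,1)$, and
let $\delta$ be given by Lemma~\ref{lem:comp}. By Step 3, we can fix $t=t_j$ so
large that
\[
F_t\ge\ell g\ \text{ on the compact set }\{\delta\le g\le1\},
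\qquad\text{and}\qquad Kt^{-\alpha(p-1)}\le\ell\delta .
\]
Since $F_t$ is nondecreasing along rays, $F_t\ge\ell\tilde g$ on all of
$\{g\ge\delta\}$. In view of \eqref{eq:scaled}, Lemma~\ref{lem:comp} applies with
$\sigma=-1$ to the bounded function $\varphi=-F_t/\ell$. It gives
$F_t\ge(1-\varepsilon)\ell\tilde g$ on $\R^n$, and hence
$\liminf_{v\to0}f(v)/g(v)\ge(1-\varepsilon)\ell$. Letting $\ell\uparrow L$ and
$\varepsilon\downarrow0$ finishes the proof.
\hfill$\Box$

\subsubsection{Proof of Proposition~\ref{prop:pos}}

Define
\[
f_*(v):=\inf_{b\in\R}\E\psi_1\big(|v^TX-b|\big).
\]
Then $0\le f_*\le1$ and $f_*(0)=0$. The function $f_*$ is continuous, because
$|f_*(v)-f_*(w)|\le\E\min(1,\|v-w\|\|X\|)$. It is nondecreasing along rays,
because $f_*(\lambda v)=\inf_b\E\psi_1(\lambda|v^TX-b|)$ for $\lambda>0$. It is
superharmonic: for each $b$, stationarity and conditioning on $(M,q)$ give
\[
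\E\psi_1\big(|v^TX-b|\big)
=\E\psi_1\big(|(Mv)^TX-(b-v^Tq)|\big)\ge\E f_*(Mv).
\]

Take distinct points $x,x'$ in the support of $X$, and $v$ with $v^T(x-x')=6$.
Every $b$ is at distance at least $3$ from $v^Tx$ or from $v^Tx'$, and $\psi_1=1$
on $[2,\infty)$. Hence
\[
f_*(v)\ge\min\big\{\PP(|v^T(X-x)|<1),\ \PP(|v^T(X-x')|<1)\big\}>0 .
\]
By Lemma~\ref{lem:min}, $f_*$ is positive at every nonzero point.

Let $\delta$ correspond to $\varepsilon=1/2$ in Lemma~\ref{lem:comp}, and let
$m>0$ be the minimum of $f_*$ on the compact set $\{g=\delta\}$. By monotonicity
along rays, $f_*\ge m\ge m\tilde g$ on $\{g\ge\delta\}$. Lemma~\ref{lem:comp},
with $\sigma=-1$ and $\varphi=-f_*/m$, gives $f_*\ge m\tilde g/2$. Finally, the
choice $b=0$ shows that $f_*(v)\le f_1(v)+f_1(-v)$. Dividing by $g(v)=g(-v)$ and
letting $v\to0$, we obtain $2L_1\ge m/2>0$.
\hfill$\Box$

\subsection{Proofs of Results in Section~\ref{sec:main}}

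\subsubsection{Proof of Theorem~\ref{thm:main}}

(i) This is contained in Lemma~\ref{lem:stat}.

(ii) For a unit vector $u$, we have
$f_\gamma(u/t)\le\PP(u^TX>t)\le f_\gamma((1+\gamma)u/t)$. By
Proposition~\ref{prop:limit},
\[
L_\gamma g(u)\le\liminf_{t\to\infty}t^\alpha\PP(u^TX>t)
\le\limsup_{t\to\infty}t^\alpha\PP(u^TX>t)\le(1+\gamma)^\alpha L_\gamma g(u).
\]
In particular, $L_\gamma\le2^\alpha L_1$. As $\gamma\downarrow0$, the function
$\psi_\gamma$ increases, so $L_\gamma$ increases to a finite limit $c\ge L_1$.
Thus \eqref{eq:tail} holds with the continuous function $g_\alpha=cg$.

Since the stationary distribution is unique, $X=x$ almost surely if and only if
$Mx+q=x$ almost surely. If \eqref{eq:nd} holds, then $X$ is not deterministic, and
$c>0$ by Proposition~\ref{prop:pos}. If \eqref{eq:nd} fails, then $X$ is
deterministic and $c=0$.

(iii) Suppose that $Mx+q=x$ almost surely, and fix any node $i$. The $i$-th block
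of this equation shows that $\sum_{j=1}^{b_i}a_{i,j}(y_{i,j}-a_{i,j}^Tx_i)$ is
deterministic. The summands are independent, so the first of them is almost
surely equal to a constant vector $w$. Since $a_{i,1}\ne0$ almost surely,
\[
y_{i,1}=a_{i,1}^Tx_i+\frac{a_{i,1}^Tw}{\|a_{i,1}\|^2}
\qquad\text{almost surely.}
\]
So if \eqref{eq:nd} fails, the label is a function of the feature vector at every
node.
\hfill$\Box$

\end{document}
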